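# Limit theory for an AR(1) model with an arbitrary intercept and errors in a stable domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the joint limit law of the least squares estimator in an AR(1) model whose intercept, root and initial value may all vary with the sample size $n$. The errors are attracted to a stable law of index $p\in(1,2]$. On the stationary side, the correct normalization comes from products of two errors. For Pareto-type tails and $\rho=1+c/k_n$ with $c<0$, it puts a power of $\log(n/k_n)$ into the rate, and a small intercept leads to a ratio of independent stable variables. For $p=2$ and infinite variance, the stationary and moderate deviation laws stated by Liu and Liu (2018) hold if and only if the truncated second moment satisfies $l(x^2)\sim l(x)$. We give the laws that hold without this condition, and a $t$-ratio whose limit under moderate deviations does not depend on the intercept.

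## 1. Introduction

Consider the first-order autoregression
$$y_t=\mu+\rho y_{t-1}+e_t,\qquad t=1,\dots,n,$$
with independent, identically distributed, centered errors. The behaviour of the least squares estimator $(\hat\mu,\hat\rho)$ depends on the distance of $|\rho|$ from one, on the size of the intercept, and on the tails of the errors.

For finite variance and $\mu=0$, the explosive case goes back to Anderson (1959) and the near unit root case to Phillips (1987). Moderate deviations $\rho=1+c/k_n$, with $k_n\to\infty$ and $k_n=o(n)$, were treated by Giraitis and Phillips (2006) and Phillips and Magdalinos (2007). Magdalinos and Petrova (2024) cover general drifting sequences on the explosive side. Intercepts are studied by Wang and Yu (2015), Fei (2018) and Guo, Sun and Wang (2019), and arbitrary initial values by Andrews, Li and Zheng (2026).

For errors attracted to a non-normal stable law, results are available for fixed stationary roots (Davis and Resnick, 1985, 1986), unit and near unit roots (Chan and Tran, 1989; Chan, 1990), and mildly explosive roots (Aue and Horváth, 2007). We know of no least squares limit law for mildly stationary roots, even with $\mu=0$. In that range, Kasparis (2026) proves laws of large numbers for functionals growing like a power below $p$. Least squares requires the critical power $p$.

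The closest work is Liu and Liu (2018). Following Huang, Pang and Weng (2014), they assume that $l(x)=E[e_1^2;|e_1|\le x]$ varies slowly. They take a fixed $\mu\ne0$ and a root that is fixed or equal to $1+c/n^\alpha$. Their joint limit is singular for mildly stationary roots, and they remark that their derivation there does not extend to general $k_n$.

We allow every index $p\in(1,2]$ and arbitrary sequences $\mu$ and $y_0$, in three cases:

- R1) $n(1-|\rho|)\to\infty$;
- R2) $n(|\rho|-1)\to\infty$;
- R3) $n(|\rho|-1)\to c\in\mathbb R$.

Every bounded sequence of roots has a subsequence of one of these types. The main result is Theorem 1, for R1). Theorems 2 and 3 complete the classification by more familiar arguments.

The results change the answer even for $p=2$. Take Student $t_2$ errors, a fixed $\mu$, and $\rho=1+c/n^\alpha$ with $c<0$ and $0<\alpha\le1/2$. We prove that
$$n^{(1+\alpha)/2}(\hat\rho-\rho)\xrightarrow{d}N\Big(0,\,-2c\Big\{1-\frac{(1-\alpha)^2}{2}\Big\}\Big),$$
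whereas Theorem 4 of Liu and Liu (2018) gives the variance $-2c$.

Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. Methodology and main results

Put $\bar y=n^{-1}\sum y_{t-1}$, $\bar e=n^{-1}\sum e_t$ and $v_t=y_{t-1}-\bar y$. Unmarked sums over $t$ run from $1$ to $n$. The least squares estimator satisfies
$$\hat\rho-\rho=\frac{\sum v_te_t}{\sum v_t^2},\qquad \hat\mu-\mu=\bar e-\bar y(\hat\rho-\rho).\tag{1}$$
Let $e,e'$ be independent copies of $e_1$, independent of the sample, and let $\bar F(x)=P(|e|>x)$. We assume the following throughout.

- C1) The $e_t$ are iid with a fixed nondegenerate law and mean zero.
- C2) $\mu$, $\rho$ and $y_0$ are nonrandom and may depend on $n$, and $\rho\to\varrho\in\mathbb R$.
- C3) Either $l$ is slowly varying, in which case we set $p=2$ and $q=1/2$; or $\bar F$ is regularly varying with index $-p$, $1<p<2$, and $P(e>x)/\bar F(x)\to q\in[0,1]$.

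Define
$$\omega(z)=z^2\wedge|z|,\qquad g(z)=E\omega(ze),$$
and for real $s\ge1$ let $b_s>0$ solve $s\,g(1/b_s)=1$. If $p=2$, then $b_n^2\sim nl(b_n)$, as in Liu and Liu (2018). If $p<2$, then $g(1/x)\sim C_p\bar F(x)$, where $C_p=p/\{(2-p)(p-1)\}$.

Let $L$ be a standard Brownian motion if $p=2$. Otherwise let it be the centered stable process with Lévy density
$$(2-p)(p-1)|x|^{-p-1}\{qI(x>0)+(1-q)I(x<0)\}.$$
Let $S=L(1)$, and let $V>0$ be the quadratic variation of $L$ on $[0,1]$. Write
$$E\exp(i\theta_1S+i\theta_2V)=\exp\{-\Phi(\theta_1,\theta_2)\},\qquad \Lambda(\theta)=\Phi(\theta,0).$$
For $|r|<1$, put $\Lambda_r(\theta)=(1-r^2)\sum_{j\ge0}\Lambda(r^j\theta)$. This extends continuously to $\Lambda_1=(2/p)\Lambda$ and $\Lambda_{-1}=(2/p)\operatorname{Re}\Lambda$. Two further families of variables appear in the limits.

- $Z_r$ has characteristic function $\exp\{-q\Lambda_r(\theta)-(1-q)\Lambda_r(-\theta)\}$.
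- $X_r$ has the law of $\sum_{j\ge1}r^{j-1}e_j/b_{1/(1-r^2)}$ if $|r|<1$, and characteristic function $\exp(-\Lambda_r)$ if $|r|=1$.

When $p=2$, we have $V=1$, and $S$, $Z_r$ and $X_{\pm1}$ are standard normal.

Set $k=1/(1-\rho^2)$ under R1) and $k=1/(1-\rho^{-2})$ under R2), so that $1\le k=o(n)$. Finally, put
$$m=\frac{\mu}{1-\rho},\qquad A=y_0-m,\qquad M_n=\frac n{b_n}\{\hat\mu-\mu+m(\hat\rho-\rho)\},$$
$$x_t=\sum_{j=1}^t\rho^{t-j}e_j,\qquad S_n=\frac{\sum e_t}{b_n},\qquad V_n=\frac{\sum e_t^2}{b_n^2}.$$
Theorems 1–3 assume that certain bounded ratios converge. Their proofs also apply along subsequences, so this assumption loses no generality.

### 2.1 Limit theory for the stationary side

Let
$$\Psi(B,d)=E\big[\omega(ee'/d);\ |e|\le B,\ |e'|\le B\big].$$
For large $n$, define $d=d_n$ as the unique positive solution of
$$nk\,\Psi(b_n,d)=1.\tag{2}$$

**Lemma 1.** *Assume R1). If $p<2$, assume also that $|\varrho|=1$ or $E|e|^p=\infty$. Then*
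$$b_nb_k=O(d),\qquad d\le b_n^2\sqrt{k/n},\tag{3}$$
*and*
$$\Big(\frac{\sum\rho^{t-1}e_t}{b_k},\ \frac{\sum x_{t-1}e_t}{d},\ S_n,\ V_n\Big)\xrightarrow{d}(X_\varrho,Z_\varrho,S,V),$$
*where $X_\varrho$, $Z_\varrho$ and $(S,V)$ are mutually independent.*

**Theorem 1.** *Under the assumptions of Lemma 1, suppose that*
$$\frac{Ab_k}{|A|b_k+d}\to u,\qquad \frac{A^2}{A^2+b_n^2}\to w.$$
*Then*
$$\Big(M_n,\ \frac{k(A^2+b_n^2)}{|A|b_k+d}(\hat\rho-\rho)\Big)\xrightarrow{d}\Big(S,\ \frac{uX_\varrho+(1-|u|)Z_\varrho}{w+(1-w)V}\Big).$$

**Remark 1.** The limit is never concentrated on a line, so using $M_n$ removes the singularity found by Fei (2018) and Liu and Liu (2018). The intercept enters the denominator at $|A|\asymp b_n$, and the numerator at $|A|\asymp d/b_k$. For $p<2$, the proof shows that the second threshold is of strictly larger order.

**Remark 2.** For fixed roots, normalizing by products of errors is an idea of Davis and Resnick (1985, 1986); see also Maller (1981). For a moving root, the truncation of both factors in (2) matters. Theorem 1 omits only the combination $p<2$, $|\varrho|<1$, $E|e|^p<\infty$. There the numerator and denominator can be asymptotically dependent (Davis and Resnick, 1985).

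### 2.2 Limit theory for the explosive side

Put $z_t=\sum_{j=t}^n\rho^{t-1-j}e_j$.

**Lemma 2.** *Under R2),*
$$\Big(\frac{\sum\rho^{1-t}e_t}{b_k},\ \frac{\sum\rho^{t-n}e_t}{b_k},\ S_n\Big)\xrightarrow{d}(X,X',S).$$
*The three limits are independent, and $X,X'$ have the law of $X_{1/\varrho}$. Moreover, $\sum z_t^2=O_p(kb_n^2)$ and $\sum z_te_t=O_p(b_n^2)$.*

**Theorem 2.** *Assume R2) and $\rho A/(|\rho A|+b_k)\to u$. Then*
$$\Big(M_n,\ \frac{k\rho^{n-2}(|\rho A|+b_k)}{b_k}(\hat\rho-\rho)\Big)\xrightarrow{d}\Big(S,\ \frac{X'}{u+(1-|u|)X}\Big).$$

**Remark 3.** For $A=0$ this is the type of ratio obtained by Anderson (1959) and Aue and Horváth (2007). The rate of $\hat\rho$ involves $b_k$ and not $b_n$.

### 2.3 Limit theory for the unit root and near unit root cases

Here $\varrho=\pm1$. Let $L',L''$ be independent copies of $s\mapsto L(s/2)$, and realize $L$ as $L'+L''$. Put $L^*=L'+\varrho L''$ and $U(s)=\int_0^s\exp\{c(s-v)\}\,dL^*(v)$.

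**Lemma 3.** *Under R3), in $D([0,1],\mathbb R^3)$,*
$$b_n^{-1}\Big(\sum_{t\le ns}e_t,\ \sum_{t\le ns}\varrho^te_t,\ \varrho^{[ns]}x_{[ns]}\Big)\Rightarrow(L(s),L^*(s),U(s)).$$

If $\varrho=-1$, put $J(s)=\exp(cs)$. If $\varrho=1$, put $J(s)=\int_0^s\exp(cv)\,dv$, and for this case only redefine $m=y_0$ and $A=n\{\mu-(1-\rho)y_0\}$.

**Theorem 3.** *Assume R3) and $A/(|A|+b_n)\to u$. Let $Y=uJ+(1-|u|)U$ and $\bar Y=I(\varrho=1)\int_0^1Y(s)\,ds$. Then*
$$\Big(M_n,\ \frac{n(|A|+b_n)}{b_n}(\hat\rho-\rho)\Big)\xrightarrow{d}(S-\bar Y\Xi,\ \Xi),\qquad \Xi=\varrho\,\frac{\int_0^1\{Y(s-)-\bar Y\}\,dL^*(s)}{\int_0^1\{Y(s)-\bar Y\}^2\,ds}.$$

### 2.4 Explicit rates and studentization in the moderate deviation cases

We first evaluate $d$. For $p=2$, define $\kappa_n$ by $d=\kappa_n\sqrt{nk}\,l(b_n)$.

**Theorem 4.** *Assume R1).*

*(i) If $p=2$, then $\kappa_n\le1$, and $\kappa_n\to1$ if and only if $l\big(b_n(k/n)^{1/4}\big)\sim l(b_n)$.*

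*(ii) Let $p=2$ and $\log k/\log n\to\alpha\in[0,1]$. If $l(x)\sim C_0(\log x)^\beta$ with $\beta>0$, then*
$$\kappa_n^2\to P(G+G'\le1+\alpha),$$
*where $G,G'$ are independent with distribution function $v^\beta$ on $[0,1]$. If instead $\alpha<1$ and $l(x^v)=o(l(x))$ for every $v\in(0,1)$, then $\kappa_n\to0$.*

*(iii) If $p<2$ and $\bar F(x)\sim C_0x^{-p}$, then*
$$d^p\sim C_pC_0^2\,nk\log(n/k).$$
*If also $A=o(b_n)$, then*
$$k\Big\{\frac{C_p\,n}{k\log(n/k)}\Big\}^{1/p}(\hat\rho-\rho)\xrightarrow{d}\frac{Z_\varrho}{V}.$$

**Corollary 1.** *Let $p=2$ and $Ee^2=\infty$. Fix $\mu\ne0$, $y_0$ and $\alpha\in(0,1)$. The following limits hold.*

| Root | Multiplier of $\hat\rho-\rho$ | Limit |
|---|---|---|
| fixed in $(-1,1)$ | $\sqrt n/\kappa_n$ | $N(0,1-\rho^2)$ |
| $1+c/n^\alpha$, $c<0$, $\alpha\le1/2$ | $n^{(1+\alpha)/2}/\kappa_n$ | $N(0,-2c)$ |
| $1+c/n^\alpha$, $c<0$, $\alpha>1/2$ | $n^{3\alpha/2}/\sqrt{l(b_k)}$ | $N(0,-2c^3/\mu^2)$ |
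| $1+c/n^\alpha$, $c>0$ | $\rho^nn^{3\alpha/2}/\sqrt{l(b_k)}$ | $N(0,2c^3/\mu^2)$ |

*The first two rows also hold for $\mu=0$. Each row remains true with $\kappa_n$ replaced by $1$, or $l(b_k)$ by $l(b_n)$, if and only if*
$$l(x^2)/l(x)\to1\qquad(x\to\infty).\tag{4}$$

**Remark 4.** Theorems 1 and 4 of Liu and Liu (2018) state these laws with those replacements and without (4). The gap is that, after truncation at $b_n$, the Lindeberg condition can fail both for products of errors and for sums of effective length $k$.

For $l(x)\sim C_0\log x$, which includes $t_2$ errors, their four variances must be multiplied by $1/2$, $1-(1-\alpha)^2/2$, $\alpha$ and $\alpha$, respectively. For $l(x)\sim\exp\sqrt{\log x}$, the rates themselves change.

The unknown normalizers can be avoided by using the $t$-ratio of White (1980). With $\hat e_t$ the least squares residuals, let
$$T_n=\frac{(\hat\rho-\rho)\sum v_t^2}{(\sum v_t^2\hat e_t^2)^{1/2}}.$$

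**Theorem 5.** *Assume R1) or R2), with $|\varrho|=1$ and $q=1/2$. For all sequences $\mu$ and $y_0$,*
$$T_n\xrightarrow{d}S/\sqrt V.$$
*In particular, $T_n\xrightarrow{d}N(0,1)$ whenever $l$ is slowly varying.*

**Remark 5.** This is the self-normalized law of Logan, Mallows, Rice and Shepp (1973). Andrews and Guggenberger (2012) use such a $t$-ratio against conditional heteroskedasticity. Here it is useful although the errors are iid, because it adjusts for $\kappa_n$ and $l(b_k)$ automatically.

## 3. Detailed proofs of the main results

The letter $C$ denotes constants that do not depend on $n$ or $t$. They may depend on the fixed arguments of characteristic functions. Put
$$\chi(z)=1-\exp(iz)+iz,\qquad \psi(z)=E\chi(ze)=1-E\exp(ize).$$
Then $|\chi|\le2\omega$ and $|1-\exp(iz)|^2\le4\omega(z)$.

**Classical facts.** We use the following consequences of C1) and C3); see Feller (1971), Logan et al. (1973) and Bingham, Goldie and Teugels (1987). The process $b_n^{-1}\sum_{t\le ns}e_t$ converges to $L$, and $(S_n,V_n)\xrightarrow{d}(S,V)$. Locally uniformly in $(\theta_1,\theta_2)$,
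$$\frac{1-E\exp(i\theta_1ze+i\theta_2z^2e^2)}{g(z)}\to\Phi(\theta_1,\theta_2)\qquad(z\downarrow0).\tag{5}$$
Also, $E[|e|;|e|>x]$ is $o(l(x)/x)$ if $p=2$, and is asymptotic to $\frac p{p-1}x\bar F(x)$ if $p<2$. The function $g$ varies regularly at zero with index $p$, and $b_s$ varies regularly with index $1/p\in(0,1)$. Potter's bounds therefore give
$$b_k=o(b_n),\qquad kb_n/n=o(b_k).\tag{6}$$

**Moment bounds.** For $0\le\lambda\le1$,
$$\lambda^2\omega(z)\le\omega(\lambda z)\le\lambda\omega(z),\qquad \sqrt{\omega(z+z')}\le\sqrt{\omega(z)}+\sqrt{\omega(z')}.\tag{7}$$
The function $g$ inherits both properties. For martingale differences $\xi_j$,
$$E\omega\Big(\sum_j\xi_j\Big)\le4\sum_jE\omega(\xi_j).\tag{8}$$
To see this, split each $\xi_j$ at $|\xi_j|=1$, center both parts conditionally, and use $\omega(z+z')\le2z^2+2|z'|$.

Let $r=\rho$ under R1) and $r=1/\rho$ under R2). Then
$$\sum_{j\ge0}|r|^j\le2k,\qquad \sum_{j\ge0}|r|^{j/2}\le4k,\qquad |r|^j\le\exp\{-j/(2k)\}.$$
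Since $|z|\le1+\omega(z)$, inequality (8) gives
$$E\Big|\sum c_te_t\Big|\le\begin{cases}9b_k&\text{if }|c_t|\le|r|^{t-1},\\ 5b_n&\text{if }|c_t|\le1.\end{cases}\tag{9}$$
If $|\rho|\le1$, write $\rho=\sigma|\rho|$ with $\sigma=\pm1$. Summation by parts gives $|x_t|\le2\max_{s\le n}|\sum_{j\le s}\sigma^je_j|$. By Doob's inequality and (9),
$$\max_t|x_t|=O_p(b_n).\tag{10}$$

**Conditioning.** We use a form of the principle of conditioning (Jakubowski, 1986). Let $\mathcal F_t=\sigma(e_1,\dots,e_t)$. For adapted real $\zeta_t$, $N<t\le n$, put $\phi_t=E[\exp(i\zeta_t)\mid\mathcal F_{t-1}]$. Suppose that, for a constant $\lambda$,
$$\sum_{t>N}(1-\phi_t)\xrightarrow{p}\lambda,\qquad \sum_{t>N}|1-\phi_t|^2\xrightarrow{p}0.$$
Then
$$E\Big[\exp\Big(i\sum_{t>N}\zeta_t\Big)\,\Big|\,\mathcal F_N\Big]\to\exp(-\lambda)\quad\text{in }L^1.\tag{11}$$
Indeed, $\prod\phi_t\xrightarrow{p}\exp(-\lambda)$. Replace $\zeta_t$ by zero from the first $t$ at which $|\prod_{s\le t}\phi_s|<|\exp(-\lambda)|/2$. This change is predictable and occurs with probability tending to zero. After it, $\exp(i\sum\zeta_t)/\prod\phi_t$ is uniformly bounded and has conditional mean one, which proves (11).

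Under R1) and R2), fix integers $N=N_n$ with $k=o(N)$ and $N=o(n)$.

### Proof of Lemma 1

*Step 1: the size of $d$.* By (2), $d^2\le nk\,l(b_n)^2\le kb_n^4/n$. This is the upper bound in (3).

Let $p=2$, and fix $K$ with $l(Kb_1)>0$. For large $n$,
$$nk\,\Psi(b_n,Kb_nb_k)\ge\frac{nl(b_n)}{b_n^2}\cdot\frac{kl(Kb_k)}{(Kb_k)^2}.$$
The right side is bounded away from zero, so (7) gives $b_nb_k=O(d)$.

For $p<2$ we prove the stronger statement
$$d/(b_nb_k)\to\infty.\tag{12}$$
It suffices to show that $nk\Psi(b_n,Kb_nb_k)\to\infty$ for each fixed $K$. If $|\varrho|=1$, then $k\to\infty$. The events
$$E_j=\{2^{-j-1}b_n<|e|\le2^{-j}b_n,\ \ 2^{j+1}Kb_k<|e'|\le b_n\},\qquad j\ge0,$$
are disjoint, and $|ee'|>Kb_nb_k$ on each of them. For every $j$,
$$nkP(E_j)\to C_p^{-2}(1-2^{-p})K^{-p},$$
so the sum over $j$ diverges. If $|\varrho|<1$, then $Kb_k\le K'$ for a constant $K'$. Conditioning on $e'$ and using Fatou's lemma,
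$$\liminf nP\big(|ee'|>K'b_n,\ |e|\vee|e'|\le b_n\big)\ge C_p^{-1}E\big(|e'/K'|^p-1\big)_+=\infty.$$
This proves (12) and (3).

*Step 2: truncation.* If $p=2$, take $B=\epsilon_nb_n$, where $\epsilon_n\to0$ so slowly that $nE[|e|;|e|>B]/B\to0$. If $p<2$, take $B=b_n\{d/(b_nb_k)\}^{1/2}$. Put $h=d/B$. In both cases $h/b_k\to\infty$, and
$$n\bar F(B)\to0,\qquad nE[|e|;|e|>B]=o(b_n),\qquad kg(1/h)\to0.\tag{13}$$
A tilde denotes truncation at $B$, so $\tilde e=eI(|e|\le B)$. Put $a=E\tilde e$ and $W=\tilde e\tilde e'/d$. By (3), (6) and (13),
$$na=o(b_n),\qquad ka=o(b_k),\qquad ng(ka/d)\to0,\qquad nkEW\to0.\tag{14}$$
Furthermore,
$$nk|\Psi(B,d)-\Psi(b_n,d)|\le2\,n\bar F(B\wedge b_n)\cdot kg\{(B\vee b_n)/d\}.$$
For $p=2$, the first factor tends to zero and the second is bounded. For $p<2$, the reverse holds. Hence
$$nkE\omega(W)\to1.\tag{15}$$

*Step 3: a single product.* Let $\Gamma_n(z)=nkE\{1-\exp(izW)\}$. By (7), (14) and (15), $|\Gamma_n(z)|\le C|z|$ on bounded sets. We claim that, locally uniformly,
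$$\Gamma_n(z)\to q\Lambda(z)+(1-q)\Lambda(-z).\tag{16}$$
By (14), we may replace $\Gamma_n(z)$ by $nkE\chi(zW)$.

Let $p=2$ and $0<\epsilon<1$. Given $e$ with $0<|e|\le B$, put $v=|e|\vee(\epsilon d/|e|)$, so that $v\ge\sqrt{\epsilon d}\to\infty$. The event $\{|W|>\epsilon,\ |e|\le|e'|\}$ requires $v\le|e'|\le B$. If $v\le B$, then uniformly in $e$,
$$E[|W|;|e'|\ge v\mid e]\le o(1)\frac{|e|\,l(v)}{dv}=o(1)\,E\Big[|W|\frac{|e'|}{v};\ |e'|\le v\ \Big|\ e\Big].$$
On $\{|e'|\le v\}$ we have $|e'|/v\le1\wedge(|W|/\epsilon)$. The last expectation is therefore at most $\epsilon^{-1}E[\omega(W)\mid e]$. By the symmetry between $e$ and $e'$, and by (15),
$$nkE[|W|;|W|>\epsilon]\to0,\qquad nkE[W^2;|W|\le\epsilon]\to1.$$
Taylor's formula gives (16), with limit $z^2/2$.

Let $p<2$. Then $h\le b_n\le B$ for large $n$. The symmetric difference of $\{|e|\vee|e'|\le B\}$ and $\{h<|e|\le B\}$ is
$$\{|e|\le h,\ |e'|\le B\}\cup\{h<|e|\le B,\ |e'|>B\}.$$
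On this set $\omega(ee'/d)=\omega(e/h)\omega(e'/B)$, and $nk\,g(1/h)g(1/B)\to0$. Consequently,
$$nkE[g(e/d);h<|e|\le B]\to1,\tag{17}$$
$$nkE\chi(zW)=nkE[\psi(ze/d);h<|e|\le B]+o(1).$$
Integration by parts gives
$$nkE[g(e/d);h<e\le B]=nk\int_h^BP(e>x)\,\mathrm d_xg(x/d)+o(1),$$
because each boundary term is at most $nk\,g(1/h)g(1/B)$. The same formula holds for $|e|$, with $\bar F(x)$ in the integral. Since $h\to\infty$, positive values of $e$ contribute $q+o(1)$ to (17).

On the range in (17), $|e|/d\le1/h\to0$. So (5) gives $\psi(ze/d)=\{\Lambda(z\operatorname{sgn}e)+o(1)\}g(e/d)$ uniformly. This proves (16).

It follows that, uniformly in $t>N$,
$$\frac1k\sum_{j=0}^{t-2}\Gamma_n(\theta\rho^j)\to\Lambda^*(\theta):=q\Lambda_\varrho(\theta)+(1-q)\Lambda_\varrho(-\theta).\tag{18}$$
For the terms with $j\le Kk$, use (16). The other terms contribute at most $C\exp(-K/2)$, and $K$ is arbitrary.

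*Step 4: a law of large numbers.* We show that
$$\sum_{t>N}\psi(\theta x_{t-1}/d)\xrightarrow{p}\Lambda^*(\theta).\tag{19}$$
Put $\tilde x_t=\sum_{j\le t}\rho^{t-j}\tilde e_j$. By (13), with probability tending to one, $\tilde x_t=x_t$ for all $t\le n$.

Let $\xi$ be any $\tilde x_t$, or $\tilde x_t$ with one summand deleted. Then
$$E|\xi|\le Cb_k,\qquad Eg(\xi/d)\le C/n.\tag{20}$$
The first bound follows from (9) and $kE[|e|;|e|>B]=o(b_k)$. For the second, write $Eg(\xi/d)=E\omega(e'\xi/d)$. The event $|e'|>B$ contributes at most $E[|e|;|e|>B]\,E|\xi|/d=o(1/n)$. On its complement, center the $\tilde e_j$ and apply (7) and (8) conditionally on $e'$. This gives the bound $C\{kE\omega(W)+g(ka/d)\}\le C/n$.

Let $\tilde\psi(z)=E\chi(z\tilde e)$ and $\tilde g(z)=E\omega(z\tilde e)\le g(z)$. We have $|\psi(z)-\tilde\psi(z)|\le2\bar F(B)+|az|$ and $n|a|b_k/d\to0$. It is therefore enough to prove (19) for
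$$H=\sum_{t>N}\tilde\psi(\theta\tilde x_{t-1}/d).$$

We first compute the mean of $H$. Put $\pi_j=E[1-\exp(i\theta\rho^jW)\mid e']$. Uniformly in $t$,
$$E\tilde\psi(\theta\tilde x_{t-1}/d)=E\Big[1-\prod_{j=0}^{t-2}(1-\pi_j)\Big]+o(1/n).$$
Since $|1-\pi_j|\le1$, telescoping shows that the expression in brackets differs from $\sum_j\pi_j$ by at most $2\omega(\sum_j|\pi_j|)$. Also,
$$\sum_j|\pi_j|\le Ck\{E[\omega(W)\mid e']+|ae'|/d\},\qquad E[\omega(W)\mid e']\le g(1/h).$$
By (13)–(15),
$$nE\omega\Big(\sum_j|\pi_j|\Big)\le C\{kg(1/h)\cdot nkE\omega(W)+ng(ka/d)\}\to0.$$
Since $nE\pi_j=\Gamma_n(\theta\rho^j)/k$, relation (18) gives $EH\to\Lambda^*(\theta)$.

We next bound the variance. The identity
$$\chi(z+z')=\chi(z)+\chi(z')-\{1-\exp(iz)\}\{1-\exp(iz')\}$$
and the Cauchy–Schwarz inequality give
$$|\tilde\psi(z+z')-\tilde\psi(z)|\le2\tilde g(z')+4\sqrt{g(z)\tilde g(z')}.$$
Let $H^{(s)}$ be $H$ with $\tilde e_s$ replaced by zero. The variables $\xi_{sj}=\tilde x_{s+j}-\rho^j\tilde e_s$ do not depend on $e_s$, and
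$$|H-H^{(s)}|\le Ck\,\tilde g(\tilde e_s/d)+C\sqrt{\tilde g(\tilde e_s/d)}\sum_{j=0}^{n-s}|\rho|^{j/2}\sqrt{g(\xi_{sj}/d)}.$$
Here $\tilde g(\tilde e_s/d)\le g(1/h)$ and $E\tilde g(\tilde e_s/d)=E\omega(W)\le C/(nk)$. The Efron–Stein inequality states that $E|H-EH|^2\le\sum_sE|H-H^{(s)}|^2$. Together with (20), it gives
$$E|H-EH|^2\le Cn\Big\{\frac{k^2g(1/h)}{nk}+\frac1{nk}\cdot\frac{k^2}n\Big\}=C\{kg(1/h)+k/n\}\to0.$$
This proves (19).

*Step 5: joint convergence.* We apply (11) to
$$\zeta_t=\theta x_{t-1}e_t/d+\theta_1e_t/b_n+\theta_2e_t^2/b_n^2.$$
Put $\nu=1-\exp(i\theta_1e/b_n+i\theta_2e^2/b_n^2)$ and $f_n(z)=nE[\{1-\exp(ize/b_n)\}\nu]$. Then
$$1-\phi_t=\psi(\theta x_{t-1}/d)+E\nu-n^{-1}f_n(\theta b_nx_{t-1}/d).\tag{21}$$
By (5), $nE\nu\to\Phi(\theta_1,\theta_2)$. Since $|\nu|\le C\{1\wedge(|e|/b_n)\}$, we have $|f_n(z)|\le C|z|$ for all $z$.

We show that the last terms in (21) sum to $o_p(1)$. For $p<2$, the expected absolute value of their sum is at most $Cb_nb_k/d$, which tends to zero by (12).

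For $p=2$, Taylor expansion on $|e|\le\epsilon b_n$, together with $n\bar F(\epsilon b_n)\to0$, gives $f_n(z)\to-\theta_1z$ locally uniformly. By (8) and Potter's bounds,
$$E[|x_t|/b_k;\ |x_t|>Kb_k]\le8Kk\,g\{1/(Kb_k)\}\to0\qquad(K\to\infty),$$
uniformly in $n$ and $t$. So the variables $b_nx_t/d$ are uniformly integrable, and
$$\frac1n\sum_{t>N}f_n(\theta b_nx_{t-1}/d)=-\frac{\theta\theta_1b_n}{nd}\sum x_{t-1}+o_p(1).$$
By (9), $\sum x_{t-1}=O_p(kb_n)$. The right side is therefore $o_p(1)$, by (3) and (6).

Thus $\sum_{t>N}(1-\phi_t)\xrightarrow{p}\Lambda^*(\theta)+\Phi(\theta_1,\theta_2)$ in both cases. Next,
$$\max_t|x_t|/d\xrightarrow{p}0.\tag{22}$$
If $|\varrho|=1$, this follows from (3) and (10). Otherwise $k$ is bounded, and $|\tilde x_t|/d\le2k/h\to0$. The Cauchy–Schwarz inequality in (21) gives $|1-\phi_t|\le C\{g(x_{t-1}/d)+1/n\}$. So (20) and (22) imply $\sum_{t>N}|1-\phi_t|^2\xrightarrow{p}0$.

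By (11), the three sums over $t>N$ converge to $(Z_\varrho,S,V)$, with $Z_\varrho$ independent of $(S,V)$. They are also asymptotically independent of $\mathcal F_N$. The terms with $t\le N$ are negligible, because $b_N=o(b_n)$ and, by (8) and (20),
$$E\omega\Big(\sum_{t\le N}\tilde x_{t-1}e_t/d\Big)\le CN/n.$$

Finally, by (9), $b_k^{-1}\sum\rho^{t-1}e_t$ differs by $o_p(1)$ from its $\mathcal F_N$-measurable part. If $|\varrho|<1$, it converges in $L^1$ to the series defining $X_\varrho$. If $|\varrho|=1$, then $k\psi(z/b_k)\to\Lambda(z)$ locally uniformly by (5). The argument for (18) then shows that its characteristic function tends to $\exp(-\Lambda_\varrho)$. ∎

### Proof of Theorem 1

Put $\eta_t=y_{t-1}-m=A\rho^{t-1}+x_{t-1}$, $\Theta=|A|+b_n$ and $D=|A|b_k+d$. By Lemma 1,
$$D^{-1}\sum\eta_te_t\xrightarrow{d}uX_\varrho+(1-|u|)Z_\varrho,$$
jointly with $(S_n,V_n)$. Squaring the recursion for $x_t$ and using (3) and (9),
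$$k^{-1}\sum x_{t-1}^2=\sum e_t^2+2\rho\sum x_{t-1}e_t-x_n^2=b_n^2\{V_n+o_p(1)\}.$$
The coefficient of $e_j$ in $\sum\rho^{t-1}x_{t-1}$ is at most $k|\rho|^j$ in absolute value, so this sum is $O_p(kb_k)$. Hence
$$\frac{\sum\eta_t^2}{k(A^2+b_n^2)}=w+(1-w)V_n+o_p(1).$$

It remains to account for the sample means in (1). With $\bar\eta=\bar y-m$, we have
$$\bar\eta=O_p(k\Theta/n),\quad \max_t|\eta_t|=O_p(\Theta),\quad \Theta b_k=O(D),\quad D=o(\Theta b_n).\tag{23}$$
Thus $n\bar\eta^2=o_p(k\Theta^2)$. By (6), $n\bar\eta\bar e=O_p(k\Theta b_n/n)=o_p(D)$. This gives the stated limit for $\hat\rho$. In particular, $\hat\rho-\rho=O_p\{D/(k\Theta^2)\}$, so
$$M_n=S_n-\frac n{b_n}\bar\eta(\hat\rho-\rho)=S_n+O_p\{D/(\Theta b_n)\}=S_n+o_p(1).\qquad∎$$

### Proof of Lemma 2

By (9), up to $o_p(1)$ the three sums depend on the disjoint blocks $t\le N$, $t>n-N$ and $N<t\le n-N$, respectively. Their marginal limits follow as at the end of the proof of Lemma 1.

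The vector $(z_t)$ equals $\sum_je_j\mathbf a_j$, where the $\mathbf a_j$ are nonrandom and have Euclidean norm at most $\sqrt k$. Split each $e_j$ at $b_n$ and center both parts. The first resulting vector has expected squared norm at most $nk\,l(b_n)\le kb_n^2$. The second has expected norm at most $2n\sqrt k\,E[|e|;|e|>b_n]\le2\sqrt k\,b_n$. Hence $\sum z_t^2=O_p(kb_n^2)$.

Squaring $z_{t+1}=\rho z_t-e_t$, where $z_{n+1}=0$, and summing gives
$$2\rho\sum z_te_t=\frac{\rho^2}k\sum z_t^2+z_1^2+\sum e_t^2=O_p(b_n^2).\qquad∎$$

### Proof of Theorem 2

We use the decomposition familiar from Anderson (1959) and Phillips and Magdalinos (2007):
$$\eta_t=y_{t-1}-m=\rho^{t-2}R-z_t,\qquad R=\rho A+\sum\rho^{1-t}e_t.$$
By Lemma 2, $R/(|\rho A|+b_k)\xrightarrow{d}u+(1-|u|)X$. This limit is nonzero almost surely, because $X$ has no atoms. For $|\varrho|=1$, $X$ is stable. For $|\varrho|>1$, apply Lévy's theorem: a convergent series of independent variables has no atoms if the product of their largest point masses is zero.

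Put $\Theta=|\rho|^{n-2}(|\rho A|+b_k)$ and $D=\Theta b_k$. By (6),
$$b_n^2/D\le C(n/k)^2\exp\{-n/(2k)\}\to0,$$
and hence also $b_n=o(\Theta)$. Lemma 2 now yields
$$\sum\eta_te_t=\rho^{n-2}R\sum\rho^{t-n}e_t+o_p(D),\qquad \sum\eta_t^2=k\rho^{2n-4}R^2+o_p(k\Theta^2).$$
By (9), $\sum z_t=O_p(kb_n)$. By (10) in reversed time, $\max_t|z_t|=O_p(b_n)$. So (23) holds again, and the proof ends like that of Theorem 1. ∎

### Proof of Lemma 3 and Theorem 3

The normalized partial sums over even and odd indices are independent. They converge jointly to $(L',L'')$, whose components have no common jumps. This gives the first two coordinates in Lemma 3.

Call the second coordinate $L_n^*$. By summation by parts, the third equals
$$L_n^*(s)+c\int_0^s\exp\{c(s-v)\}L_n^*(v)\,dv+o_p(1),$$
uniformly in $s$. The continuous mapping theorem proves the lemma.

Put $\Theta=|A|+b_n$ and $Y_n(s)=\varrho^{[ns]}(y_{[ns]}-m)/\Theta$. We have
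$$y_t-m=\begin{cases}(A/n)\sum_{j=0}^{t-1}\rho^j+x_t&\text{if }\varrho=1,\\ A\rho^t+x_t&\text{if }\varrho=-1.\end{cases}$$
So $Y_n\Rightarrow Y$, jointly with the processes of Lemma 3.

The martingales $L_n^*$ satisfy $E\sup_s|\Delta L_n^*(s)|\le1+ng(1/b_n)=2$. For martingale integrators with such a bound, joint weak convergence with adapted integrands implies joint convergence of the stochastic integrals (Jakubowski, Mémin and Pagès, 1989). Therefore, jointly,
$$\frac{\sum(y_{t-1}-m)e_t}{\Theta b_n}\xrightarrow{d}\varrho\int_0^1Y(s-)\,dL^*(s),\qquad \frac{\sum(y_{t-1}-m)^2}{n\Theta^2}\xrightarrow{d}\int_0^1Y(s)^2\,ds.$$
Also $(\bar y-m)/\Theta\xrightarrow{d}\bar Y$ jointly with these. For $\varrho=-1$, this uses
$$(1-\rho)\sum(y_{t-1}-m)=\sum e_t+y_0-y_n=O_p(\Theta).$$
The denominator of $\Xi$ is positive: $Y$ has positive quadratic variation if $|u|<1$, and $Y=\pm J$ otherwise. Substitution in (1) proves the theorem. ∎

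### Proof of Theorem 4

(i) Let $\xi,\xi'$ be independent with distribution function $l(x)/l(b_n)$ on $[0,b_n]$. Equation (2) is equivalent to
$$\kappa_n^2=E\Big[1\wedge\frac d{\xi\xi'}\Big],\tag{24}$$
so $\kappa_n\le1$. Put $s_n=b_n(k/n)^{1/4}$. Then $s_n\to\infty$, $s_n=o(b_n)$, $d\le s_n^2$ and $d\sim\kappa_ns_n^2$. Considering the events $\{\xi\vee\xi'\le s_n\}$ and $\{\xi\wedge\xi'>2s_n\}$ in (24) gives
$$\kappa_n^2\ge\{1+o(1)\}\kappa_n\frac{l(s_n)^2}{l(b_n)^2},\qquad 1-\kappa_n^2\ge\frac34\Big\{1-\frac{l(2s_n)}{l(b_n)}\Big\}^2.$$
Since $l(2s_n)\sim l(s_n)$, both implications follow.

(ii) By (3), $\log d/\log b_n\to1+\alpha$. Also $P(\log\xi/\log b_n\le v)=l(b_n^v)/l(b_n)$ for $0<v<1$. In the first case,
$$\frac{\log\{d/(\xi\xi')\}}{\log b_n}\xrightarrow{d}1+\alpha-G-G',$$
and this limit has no atom at zero. In the second case the limit is $\alpha-1<0$. Both assertions now follow from (24).

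(iii) Here $E|e|^p=\infty$, so (12) holds. The proof of (17) remains valid with $B=b_n$ and $h=d/b_n$. Put $\tau=(b_n/h)^p=(b_n^2/d)^p$. Both $h$ and $\tau$ tend to infinity. Since $g(z)\sim C_pC_0|z|^p$ as $z\to0$,
$$d^p\sim nkC_pC_0\,E[|e|^p;h<|e|\le b_n]\sim C_pC_0^2\,nk\log\tau.$$
As $b_n^p\sim C_pC_0n$, we get $\tau\log\tau\sim C_pn/k$, and so $\log\tau\sim\log(n/k)$. The last assertion is Theorem 1 with $u=w=0$, where the rate is asymptotic to $k\tau^{1/p}$. ∎

### Proof of Corollary 1

For $\rho=1+c/n^\alpha$ and $\mu\neq0$, we have $k\sim n^\alpha/(2|c|)$ and $|A|\sim|\mu/c|n^\alpha$.

In the first two rows, $A=O(\sqrt n)=o(b_n)$. Theorem 1 applies with $u=w=0$ and rate $kb_n^2/d\sim\sqrt{nk}/\kappa_n$.

In the third row, $d\le n^{(1+\alpha)/2+o(1)}=o(|A|b_k)$ and $b_n=o(|A|)$. Thus $|u|=w=1$, and the rate is asymptotic to $|A|\{k/l(b_k)\}^{1/2}$. In the fourth row, Theorem 2 applies with $|u|=1$, and this rate is multiplied by $\rho^n$.

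By Theorem 4(i), each replacement is valid exactly when $l(s_n)\sim l(b_n)$, where $s_n$ is $b_n(k/n)^{1/4}$ or $b_k$. In every row, $b_n^{\gamma}\le s_n\le b_n^{\gamma'}$ eventually, for some $0<\gamma<\gamma'<1$. Iterating (4) gives $l(b_n^\gamma)\sim l(b_n)$, which proves sufficiency.

Conversely, $l(s_n)\sim l(b_n)$ implies $l(b_n^{\gamma'})\sim l(b_n)$. Since $b_{n+1}/b_n\to1$, it follows that $l(x^{\gamma'})\sim l(x)$. Iteration and monotonicity give (4). ∎

### Proof of Theorem 5

By passing to subsequences, we may assume that the ratios in Theorem 1 or Theorem 2 converge. Since $q=1/2$, $\Phi$ is even in $\theta_1$, and (5) holds as $z\to0$ from either side.

Suppose that predictable weights $\gamma_t$ satisfy
$$\max_t|\gamma_t|\xrightarrow{p}0,\qquad \sum g(\gamma_t)\xrightarrow{p}\tau,$$
where $\tau>0$ is constant. Then (5) and (11), applied with $N=0$, give
$$\Big(\sum\gamma_te_t,\ \sum\gamma_t^2e_t^2\Big)\xrightarrow{d}(\tau^{1/p}S,\ \tau^{2/p}V).\tag{25}$$

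Under R1), take $\gamma_t=\eta_t/D$. These weights tend to zero uniformly, by (22) and $b_k\to\infty$. By regular variation, $\sum_{t\le N}g(\rho^{t-1}/b_k)\to2/p$. The real parts of (5) and (19) give $\sum_{t>N}g(x_{t-1}/d)\xrightarrow{p}2/p$. The two complementary sums tend to zero, by (7) and (20).

By (7), the map $(\gamma_t)\mapsto\{\sum g(\gamma_t)\}^{1/2}$ is subadditive. Together with the regular variation of $g$, this shows that (25) holds with
$$\tau=(2/p)\{|u|^p+(1-|u|)^p\}>0.$$

Under R2), take
$$\gamma_t=\operatorname{sgn}\Big\{\rho^n\Big(\rho A+\sum_{j\le N}\rho^{1-j}e_j\Big)\Big\}\frac{\rho^{t-n}}{b_k}I(t>N).$$
Then (25) holds with $\tau=2/p$. With probability tending to one, the sign is that of $\rho^{n-2}R$. Also,
$$\sum_{t\le N}g(\rho^{t-n}/b_k)\to0,\qquad \sum z_t^2e_t^2=O_p(b_n^4)=o_p(D^2).$$
Hence the vectors $(\eta_te_t/D)$ and $\{|R|/(|\rho A|+b_k)\}(\gamma_te_t)$ differ by $o_p(1)$, both in their sums and in Euclidean norm.

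In either case,
$$\frac{\sum\eta_te_t}{(\sum\eta_t^2e_t^2)^{1/2}}\xrightarrow{d}\frac S{\sqrt V},$$
and the denominator divided by $D$ is bounded away from zero in probability.

We have already shown that $\sum v_te_t=\sum\eta_te_t+o_p(D)$. Finally,
$$v_t\hat e_t-\eta_te_t=-\bar\eta e_t-\bar ev_t-(\hat\rho-\rho)v_t^2.$$
By (23), this vector has Euclidean norm $O_p(k\Theta b_n/n+D/\sqrt k)$. That is $o_p(D)$, by (6) and $k\to\infty$. ∎

## 4. Concluding remarks

For errors attracted to the normal law, Theorems 1–3 give a nonsingular limit along a subsequence of every parameter sequence with bounded roots. The same holds for $1<p<2$, apart from the case in Remark 2. On the stationary side, the key quantity is the normalizer (2). It produces both the factor $\log(n/k)$ for Pareto-type tails and the reduced Gaussian variances for $p=2$.

Indices $p\le1$ are not treated here. For them, (6) can fail, and estimating the intercept can affect the leading term of $\hat\rho-\rho$. Inference that is uniform across R1)–R3) for $p<2$ is also not addressed, since the limit in Theorem 3 depends on $c$ and $u$.

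## References

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.* 30.

Andrews, D. W. K. and Guggenberger, P. (2012). Asymptotics for LS, GLS, and feasible GLS statistics in an AR(1) model with conditional heteroskedasticity. *J. Econometrics* 169.

Andrews, D. W. K., Li, M. and Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Aue, A. and Horváth, L. (2007). A limit theorem for mildly explosive autoregression with stable errors. *Econometric Theory* 23.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chan, N. H. (1990). Inference for near-integrated time series with infinite variance. *J. Amer. Statist. Assoc.* 85.

Chan, N. H. and Tran, L. T. (1989). On the first-order autoregressive process with infinite variance. *Econometric Theory* 5.

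Davis, R. and Resnick, S. (1985). More limit theory for the sample correlation function of moving averages. *Stochastic Process. Appl.* 20.

Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* 14.

Fei, Y. (2018). Limit theory for mildly integrated process with intercept. *Economics Letters* 163.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Giraitis, L. and Phillips, P. C. B. (2006). Uniform limit theory for stationary autoregression. *J. Time Ser. Anal.* 27.

Guo, G., Sun, Y. and Wang, S. (2019). Testing for moderate explosiveness. *Econometrics Journal* 22.

Huang, S., Pang, T. and Weng, C. (2014). Limit theory for moderate deviations from a unit root under innovations with a possibly infinite variance. *Methodol. Comput. Appl. Probab.* 16.

Jakubowski, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* 14.

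Jakubowski, A., Mémin, J. and Pagès, G. (1989). Convergence en loi des suites d'intégrales stochastiques sur l'espace $\mathbb D^1$ de Skorokhod. *Probab. Theory Related Fields* 81.

Kasparis, I. (2026). Conventional inference under nonstationary heavy tailed fractional processes & arrays. arXiv:2610.25237.

Liu, Q. and Liu, X. (2018). Limit theory for an AR(1) model with intercept and a possible infinite variance. arXiv:1802.10299.

Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* 1.

Magdalinos, T. and Petrova, K. (2024). OLS limit theory for drifting sequences of parameters on the explosive side of unity. Federal Reserve Bank of New York Staff Report 1113.

Maller, R. A. (1981). A theorem on products of random variables, with application to regression. *Austral. J. Statist.* 23.

Phillips, P. C. B. (1987). Towards a unified asymptotic theory for autoregression. *Biometrika* 74.

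Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. *J. Econometrics* 136.

Wang, X. and Yu, J. (2015). Limit theory for an explosive autoregressive process. *Economics Letters* 126.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48.
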